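# Cutoff and Locking for the Schrödinger–Föllmer Sampler with Frozen Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger–Föllmer sampler targets a probability measure $\pi$ on $\mathbb R^d$ through a diffusion whose drift is estimated from $N$ standard Gaussian vectors. The unbiased estimator of Ruzayqat, Beskos, Crisan, Jasra and Kantas freezes these vectors, using the same ones at every time step. We ask whether the frozen sampler makes better use of its Gaussians than importance resampling, which simply returns one of them. For smooth targets satisfying logarithmic Sobolev inequalities we obtain an exact comparison as $d\to\infty$. If the total variation error of resampling tends to $1-p\in(0,1)$, then that of the frozen path law tends to $1-p^\rho$. Here $\rho$ is the limiting ratio of the variance of the log-likelihood gradient to the squared norm of the mean of $\pi$. With probability $1-p^\rho$ the path locks on to a single Gaussian and ignores all the others for a time of order one. For isotropic Gaussian targets with non-zero mean, the same formula gives the error of the output.

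## 1 Introduction

Let $\phi$ be the standard Gaussian measure on $\mathbb R^d$ and let $\pi=f\phi$ be a probability measure with $f>0$. Write $F=\log f$ and $s=\sqrt{1-t}$, and let $H=\pi(F)$ be the relative entropy of $\pi$ with respect to $\phi$. The diffusion

$$dX_t=b(X_t,t)\,dt+dW_t,\quad X_0=0,\qquad b=\nabla\log h,\quad h(x,t)=\int f(x+sz)\,\phi(dz),\tag{1}$$

ends at $X_1\sim\pi$ [8]. The Schrödinger–Föllmer sampler (SFS) of [9, 10] discretizes (1) and replaces $b$ by

$$\hat b(x,t)=\frac{\sum_{j=1}^N\nabla f(x+sZ^j)}{\sum_{j=1}^N f(x+sZ^j)},\qquad Z^j\overset{\text{i.i.d.}}{\sim}\phi,\tag{2}$$

which does not involve the normalizing constant of $f$.

In [9, 10] the $Z^j$ are *refreshed* at each step. Ruzayqat et al. [14] *freeze* them, drawing them once for the whole path. This couples discretization levels tightly and underlies their unbiased estimator. It also creates feedback, because the path is pushed towards points where the heavily weighted Gaussians gain more weight. We study the effect of this feedback by comparing the frozen sampler with importance resampling, which returns $Z^j$ with probability proportional to $f(Z^j)$.

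The analyses known to us give upper bounds. For frozen Gaussians, errors of order $N^{-1/2}$ are proved in [14, 17]; see [11] for a higher-order scheme and [16] for an earlier use of fixed samples in this drift. For refreshed Gaussians, [18] gives a total variation error of order $N^{-1}$. The constants in these bounds involve $\sup|\nabla f|/\inf f$, which is exponential in $d$ for product targets and infinite for Gaussian ones. A different kind of reuse, which fixes the evaluation points rather than the $Z^j$, reproduces importance resampling exactly [13]. For importance sampling itself, Chatterjee and Diaconis [6] showed that the critical sample size is about $e^H$.

Our results concern $d\to\infty$. Set

$$\rho=\lim_{d\to\infty}\frac{\pi\big(|\nabla F-\pi(\nabla F)|^2\big)}{\big|\int x\,\pi(dx)\big|^2}\in(0,\infty],$$

and call $N$ *critical with parameter $p$* if $\pi(f\le N)\to p\in(0,1)$. Resampling then has limiting error $1-p$. The contributions of this article are the following.

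1. For critical $N$, the total variation distance between the frozen and exact path laws tends to $1-p^\rho$, where $p^\infty=0$. It tends to $0$ if $\log N\ge H+C\sqrt{d\log d}$, and to $1$ if $\log N\le H-\alpha d$ for some $\alpha>0$.
2. We identify the event on which the sampler fails. One Gaussian takes all but an exponentially small fraction of the weight, and the drift is wrong by order $\sqrt d$ for a time of order one.
3. For isotropic Gaussian targets with non-zero mean, this error survives to time one. The law of the output is at limiting distance exactly $1-p^\rho$ from $\pi$.

Thus the frozen sampler improves on resampling when $\rho<1$, and can be much worse when $\rho>1$. For centred targets it locks with probability tending to one, even at sample sizes where resampling has an error of one per cent. Freezing is the cause: for product targets, and whenever $\rho<\infty$, the refreshed sampler has vanishing error at every critical $N$.

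Several ingredients come from elsewhere. The likelihood ratio (4) is the usual one for guided diffusions [15]. The truncation of weights follows [6]. That a critical sum of weights converges to a fraction of its mean is known for the random energy model [3, 5]. Lemma A.2(a) is the approximate conservation of variance of [7]. Locking resembles retrieval in dense associative memories [12] and collapse in diffusion models [4], although we use no result from those works.

Section 2 describes the samplers and the assumptions. Section 3 proves the first two contributions and Section 4 the third. Technical lemmata are in Appendix A.

## 2 Algorithm

### 2.1 Frozen Gaussians

We consider a sequence of targets and sample sizes indexed by $d$, with $N\ge2$ and $\log N=O(d)$. Define

$$r_{x,t}(z)=\frac{f(x+sz)}{h(x,t)},\qquad \pi_{x,t}=r_{x,t}\,\phi,\qquad \pi^\theta\propto f^\theta\phi\quad(0\le\theta\le1).$$

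In integrals against $\pi_{x,t}$, the function $F$ and its derivatives are evaluated at $x+sz$. The variance of a vector is the trace of its covariance. The constants $C_0,v_0\in(0,\infty)$ below do not depend on $d$.

**(A1)** $F\in\mathcal C^2$, $|\nabla F(0)|\le C_0\sqrt d$, $\|\nabla^2F\|_{\rm op}\le C_0$, and $\operatorname{tr}\nabla^2F$ is $C_0\sqrt d$-Lipschitz.

**(A2)** Each of the measures $\mu=\pi^\theta$ and $\mu=\pi_{x,t}$ satisfies $\operatorname{Ent}_\mu(\psi^2)\le2C_0\,\mu(|\nabla\psi|^2)$, and hence the Poincaré inequality with constant $C_0$. Also $\pi^\theta(|z|^2)\le C_0d$.

**(A3)** $\operatorname{Var}_{\pi^\theta}(\nabla F)\ge v_0d$ for all $\theta\in[0,1]$. The limits $v=\lim\operatorname{Var}_\pi(\nabla F)/d$ and $m=\lim|\int z\,\pi(dz)|/\sqrt d$ exist, so that $\rho=v/m^2$.

**Remark 2.1.** The assumptions hold for $f(x)=\prod_k\tilde f(x_k)$ if $\tilde f$ is non-constant, is bounded above and away from zero, and has three bounded derivatives. They hold for $\mathcal N(m\mathbf 1,\sigma^2I_d)$ with $\sigma\ne1$. Product structure is not needed, since (A2) follows from (A1) whenever $\nabla^2F\preceq(1-c)I_d$. These facts follow from tensorization and the Holley–Stroock and Bakry–Émery criteria [2].

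Write

$$w_j=\frac{f(x+sZ^j)}{\sum_kf(x+sZ^k)},\qquad g_j=\nabla F(x+sZ^j),\qquad\text{so that}\quad\hat b=\sum_jw_jg_j.$$

Let $Q$ be the path law of (1). Let $P^Z$ be the path law, given $Z=(Z^1,\dots,Z^N)$, of the *frozen sampler*

$$dX_t=\hat b(X_t,t)\,dt+dW_t,\qquad X_0=0.$$

The corresponding joint laws of $(Z,X)$ are $\mathbb Q$ and $\mathbb P$, with filtration $\mathcal F_t=\sigma(Z,X_u:u\le t)$. Under $\mathbb Q$ the path is independent of $Z$. The total variation distance $\|\cdot\|_{\rm TV}$ takes values in $[0,1]$.

Throughout, $C$ and $c$ are positive constants independent of $d$ and $t$, and "whp" means with probability tending to one. Every drift we use is bounded by $C(\sqrt d+|x|+\max_j|Z^j|)$, by (A1) and Lemma A.2(b). Gaussian tail bounds and Grönwall's inequality therefore give, outside an event of probability $e^{-d}$,

$$|Z^j|+|X_t|+|g_j|+|b(X_t,t)|\le C\sqrt d\qquad\text{for all }j,t.\tag{3}$$

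The supremum of the left side also has $L^k$ norm $O(\sqrt d)$ for each $k$, so the exceptional event is negligible in expectations.

The next result lets us work in continuous time.

**Proposition 2.1.** *Assume (A1). If $d^3\Delta\to0$, then the conditional law of the continuously interpolated Euler scheme with step $\Delta$ and frozen Gaussians is whp within $o(1)$ of $P^Z$ in total variation.*

*Proof.* Suppose $\max_j|Z^j|\le C\sqrt d$. Then $|g_i-g_j|\le C\sqrt d$ everywhere. Differentiating $\sum_jw_jg_j$ gives $\|\nabla_x\hat b\|_{\rm op}\le Cd$ and $|\partial_s\hat b|\le Cd(\sqrt d+|x|)$. Within a step, $s$ changes by at most $\sqrt\Delta$ and the mean square displacement is at most $Cd\Delta$. By Girsanov's theorem, the relative entropy of the scheme with respect to $P^Z$ is at most $Cd^3\Delta$. Apply Pinsker's inequality. ∎

### 2.2 Importance Resampling

From now on $M=d^3$. For product targets, the central limit theorem shows that $\log N=H+(y+o(1))\operatorname{Var}_\pi(F)^{1/2}$ is critical with parameter $\Phi(y)$, where $\Phi$ is the standard normal distribution function. The following elementary benchmark is in the spirit of [6].

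**Proposition 2.2.** *Assume (A1–3) and let $N$ be critical with parameter $p$. Then the output $Z^\star$ of importance resampling satisfies $\|\mathrm{Law}(Z^\star)-\pi\|_{\rm TV}\to1-p$.*

*Proof.* The density of $Z^\star$ with respect to $\pi$ is $\psi(z)=\mathbb E[N/(f(z)+\sum_{j\ge2}f(Z^j))]$. On $\{f\le N/M\}$, Jensen's inequality gives $\psi\ge M/(M+1)$. On $\{f>NM\}$ we have $\psi\le1/M$. The remaining set has mass $o(1)$ by Lemma A.3. Hence $\pi((1-\psi)_+)\to1-p$. ∎

## 3 Theoretical Results

### 3.1 The Cutoff Profile

Under $\mathbb P$ the path depends on all the Gaussians, so no law of large numbers applies directly to (2). We work instead with the likelihood ratio under $\mathbb Q$. Set

$$V_{x,t}(z)=\tfrac12\big\{\operatorname{tr}\nabla^2F+|\nabla F|^2-s^{-1}z\cdot\nabla F\big\},\qquad V=V_{0,0},$$

with derivatives taken at $x+sz$. Then $(\partial_t+\frac12\operatorname{tr}\nabla_x^2)f(x+sz)=f(x+sz)V_{x,t}(z)$. Along the path, write $r_j=r_{X_t,t}(Z^j)$, $V_j=V_{X_t,t}(Z^j)$ and

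$$S_t=\frac1N\sum_jr_j,\qquad T_t=\frac1N\sum_jr_jV_j,\qquad\bar V_t=\frac{T_t}{S_t}=\sum_jw_jV_j.$$

On the event (3), $|V_j|\le Cd/s$.

Both $b$ and $\hat b$ are gradients with linear growth. Girsanov's theorem and Itô's formula, applied to $\log h$ and $\log\sum_jf(x+sZ^j)$, give

$$\Lambda_t:=\frac{d\mathbb P}{d\mathbb Q}\Big|_{\mathcal F_t}=\frac{S_t}{S_0}\exp\Big(-\int_0^t\bar V_u\,du\Big),\qquad S_1=1.\tag{4}$$

In terms of Lebesgue densities, $2s\,V_{x,t}\,\pi_{x,t}=\operatorname{div}_z(\pi_{x,t}\nabla F)$. Integration by parts therefore gives, for bounded Lipschitz $\psi$,

$$\pi_{x,t}\big(V_{x,t}\,\psi(F)\big)=-\tfrac12\,\pi_{x,t}\big(|\nabla F|^2\psi'(F)\big).\tag{5}$$

In particular $V_{x,t}$ is centred. At critical $N$, however, the sample misses the region $\{r\gg N\}$. Identity (5) measures the mean of $V_{x,t}$ over the region that remains.

**Theorem 3.1.** *Assume (A1–3).*

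*(i) If $N$ is critical with parameter $p$, then $\Lambda_1\to p^\rho$ in $\mathbb Q$-probability. Consequently*

$$\|P^Z-Q\|_{\rm TV}\to1-p^\rho\quad\text{in probability.}$$

*(ii) There is $C_*<\infty$ such that $\|P^Z-Q\|_{\rm TV}\to0$ in probability whenever $\log N\ge H+C_*\sqrt{d\log d}$.*

*Proof.* We work under $\mathbb Q$. Since $\|P^Z-Q\|_{\rm TV}=\mathbb E[(1-\Lambda_1)_+\mid Z]$, it suffices to find the limit of $\Lambda_1$. Put

$$q_t=\pi_{X_t,t}(r_{X_t,t}\le N/M),\qquad\xi=\frac{F-\log N}{\sqrt d}.$$

Consider (i). By Lemma A.4, $\log N=H+O(\sqrt d)$, and we may pass to a subsequence along which

$$\pi(\xi\le y)\to A(y),\qquad d^{-1/2}\pi(V1_{\xi\le y})\to B(y)=\tfrac12(v+m^2)A'(y).\tag{6}$$

Here $A$ is a continuously differentiable distribution function with $A(0)=p$ and $A'(0)>0$.

*Step 1: bad times.* Let $\mathcal B$ be the set of times at which $S_t<p/4$ or $\max_jr_j>NM$, and let $|\mathcal B|$ be its Lebesgue measure. Lemma A.5(d,e) gives

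$$\mathbb Q(t\in\mathcal B,\ q_t\ge p/2)\le C/M.$$

By Lemma A.6, whp $q_t\ge p/2$ throughout $[0,d^{-1/4}]$. Hence $|\mathcal B\cap[0,d^{-1/4}]|=O_P(d^{-3})$.

If $m>0$, Lemma A.2(d) gives $\mathbb Q(q_t<p/2)\le Ce^{-c\sqrt d}$ for $t\ge d^{-1/4}$. In that case $|\mathcal B|=O_P(d^{-3})$.

For any set $E$ of times, $\int_Es^{-1}dt\le2|E|^{1/2}$. A set of measure $O_P(d^{-3})$ therefore contributes $O_P(d^{-1/2})$ to $\int|\bar V_t|\,dt$.

*Step 2: times of order $d^{-1/2}$.* Fix $u\ge0$, and let $t=u/\sqrt d$ and $y_u=m^2u/2$. By Itô's formula and Lemma A.2(b),

$$d^{-1/2}\log h(X_t,t)=d^{-1/2}\Big(\int_0^tb\cdot dW+\frac12\int_0^t|b|^2\Big)\to y_u\quad\text{in probability.}$$

Given $X_t$, the variable $\zeta_t=(X_1-X_t)/s$ has law $\pi_{X_t,t}$, and $r_{X_t,t}(\zeta_t)=f(X_1)/h(X_t,t)$. Since $A$ is continuous, the events $\{r_{X_t,t}(\zeta_t)\le N/M\}$ and $\{r_{X_t,t}(\zeta_t)\le NM\}$ both differ from $\{\xi(X_1)\le y_u\}$ by an event of probability $o(1)$.

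Use Lemma A.2(c) and the Cauchy–Schwarz inequality, and then Lemma A.2(a) with $\psi=1_{\xi\le y_u}$ and $\psi=V1_{\xi\le y_u}$. This yields

$$q_t\to A(y_u),\qquad d^{-1/2}\pi_{X_t,t}\big(V_{X_t,t}1_{r\le N/M}\big)\to B(y_u)\qquad\text{in }L^1.$$

Apply Lemma A.5(a) to the indices with $r_j\le N/M$, and Lemma A.5(b) to those with $N/M<r_j\le NM$. It follows that $S_t$ and $T_t/\sqrt d$, restricted to the indices with $r_j\le NM$, have these same two limits in $L^1$. The $L^1$ errors are bounded uniformly for $u$ in compact sets.

Off $\mathcal B$ the restriction removes no term, and $S_t\ge p/4$. Dominated convergence in $u$ and Step 1 now give, for each $U\ge0$,

$$S_{U/\sqrt d}\to A(y_U),\qquad\int_0^U\Big|\frac{\bar V_{u/\sqrt d}}{\sqrt d}-\frac{B(y_u)}{A(y_u)}\Big|\,du\to0\qquad\text{in probability.}\tag{7}$$

By (4) and (6), $\Lambda_{U/\sqrt d}$ converges in probability to

$$\Lambda^{(U)}=\begin{cases}\big(p/A(y_U)\big)^{\rho},&m>0,\\ \exp\{-UvA'(0)/(2p)\},&m=0.\end{cases}\tag{8}$$

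In both cases $\Lambda^{(U)}\to p^\rho$ as $U\to\infty$. If $m=0$ this proves (i), by the maximal inequality for the non-negative martingale $\Lambda$ after time $U/\sqrt d$.

*Step 3: later times.* Let $m>0$ and let $U$ be large. For $t=u/\sqrt d$ with $u\ge U$, Lemma A.2(d) gives $\mathbb E(1-q_t)\le Ce^{-cu^2}$. Since $V_{x,t}$ is centred, Lemmata A.5(c) and A.2(c) give

$$\mathbb E|T_t|\le\frac{C\sqrt d}{s}\Big(M^{-1/2}+\big(\mathbb E(1-q_t)\big)^{1/2}\Big).\tag{9}$$

The integral of (9) over $[U/\sqrt d,1]$ is at most $Ce^{-cU^2}+o(1)$. Off $\mathcal B$ we have $|\bar V_t|\le4|T_t|/p$. Combining this with Step 1 and (7), and letting $U\to\infty$, we obtain

$$\int_0^1\bar V_t\,dt\to\frac{v+m^2}2\int_0^\infty\frac{A'(y_u)}{A(y_u)}\,du=(\rho+1)\log\frac1p.$$

As $S_0\to p$ and $S_1=1$, formula (4) gives $\Lambda_1\to p^\rho$. The limit does not depend on the subsequence.

For (ii), Lemma A.2(d) gives $\sup_t\mathbb E(1-q_t)\le Cd^{-3}$ if $C_*$ is large. By Lemma A.5(c,e), $S_0\to1$ and the set $\{t:S_t<1/4\}$ has expected measure $O(d^{-3})$. By (9), $\mathbb E|T_t|\le C/(sd)$. Hence $\int_0^1|\bar V_t|\,dt\to0$ and $\Lambda_1\to1$. ∎

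### 3.2 Locking

Theorem 3.1 says that $P^Z$ is asymptotically $p^\rho Q$ plus a singular part, which we now identify. Given $t_0>0$, let $\mathsf L_i$ be the event that

$$w_i(X_t,t)\ge1-e^{-v_0td/64}\quad\text{and}\quad|\hat b-b|^2(X_t,t)\ge\frac{v_0d}4\qquad\text{for all }t\in[2d^{-1/8},t_0].$$

Set $\mathsf L=\bigcup_i\mathsf L_i$.

**Theorem 3.2.** *Assume (A1–3). There is $t_0\in(0,1)$, depending only on $C_0$ and $v_0$, with the following properties.*

*(i) If $N$ is critical with parameter $p$, then $\mathbb P(\mathsf L)\to1-p^\rho$.*

*(ii) If $\log N\le H-\alpha d$ for some $\alpha>0$, then $\mathbb P(\mathsf L)\to1$ and $\|P^Z-Q\|_{\rm TV}\to1$ in probability.*

*Proof.* Define

$$e_i=\frac{g_i-\hat b}{1-w_i},\qquad D_i=\frac{V_i-\bar V}{1-w_i}.$$

These compare $g_i$ and $V_i$ with their weighted averages over $j\ne i$. Under $\mathbb P$, Itô's formula gives

$$dw_i=w_i(1-w_i)\,(e_i\cdot dW+D_i\,dt).\tag{10}$$

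For $\eta\in(0,1/4)$, let $\tau_\eta$ be the first time at which some weight is at least $1-\eta$. We will use the standard inequality

$$\Pr\Big(\inf_t\{\mathcal M_t+x\langle\mathcal M\rangle_t\}\le-y\Big)\le e^{-2xy},\qquad x,y>0,\tag{11}$$

for continuous local martingales started at zero.

*Step 1: a large weight stays large.* Take $\epsilon=v_0/32$ in Lemma A.8 and fix admissible $\gamma$ and $\delta$. Choose $t_0\le\delta$ so small that whp $\sup_{t\le t_0}|X_t|\le\delta\sqrt d$. This is possible by (3), whose constant depends only on $C_0$ because $\log N\le H+O(\sqrt d)\le Cd$. We work on the event of Lemma A.8 and stop $X$ if it leaves this ball.

Suppose that $\tau_\eta\le d^{-1/8}$, and let $i$ be the index with large weight. By Lemma A.8(a), $i\in\mathcal C_\gamma$. From (10),

$$d\log\frac{w_i}{1-w_i}=e_i\cdot dW+\big\{(w_i-\tfrac12)|e_i|^2+D_i\big\}\,dt.$$

By Lemma A.8(b), $|e_i|^2\ge v_0d/2$, and the drift is at least $|e_i|^2/8$ while $w_i\ge3/4$.

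Apply (11) with $x=1/16$ and $y=\log\frac{1-\eta}{3\eta}$. Outside an event of probability $C\eta^{1/8}$, the weight does not return to $3/4$, and

$$\log\frac{w_i}{1-w_i}\ge\frac1{16}\int_{\tau_\eta}^t|e_i|^2\ge\frac{v_0d\,(t-\tau_\eta)}{32},\qquad \tau_\eta\le t\le t_0.$$

This gives the first inequality defining $\mathsf L_i$. The second follows from $|g_i-b|^2\ge v_0d/2$ and $|\hat b-g_i|\le C\sqrt d\,(1-w_i)$. Thus

$$\mathbb P(\mathsf L)\ge\mathbb P(\tau_\eta\le d^{-1/8})-C\eta^{1/8}-o(1).\tag{12}$$

*Step 2: a large weight appears in case (i).* Fix $U$, and put $t_U=U/\sqrt d$ and $K=16/(p\eta)$. Let $\tau'_K$ be the first time at which $\Lambda_t=K$. By (8),

$$\mathbb P(\tau'_K>t_U)\le\mathbb E_{\mathbb Q}[\Lambda_{t_U}\wedge K]\to\Lambda^{(U)}.$$

We claim that the event $\{\tau'_K\le t_U,\ \tau_\eta>\tau'_K\}$ has $\mathbb P$-probability $o(1)$. Its $\mathbb P$-probability is $K$ times its $\mathbb Q$-probability, so we may work under $\mathbb Q$.

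By (3), the drift and quadratic variation of $\log\Lambda$ have rates at most $Cd$. Hence, apart from an event of probability $o(1)$, on $\{\tau'_K\le t_U\}$ the process $\Lambda$ stays in $(K/4,K)$ for a time $d^{-9/8}$ after $\tau'_{K/2}$. By Lemma A.7, whp this interval contains a time $t$ with $S_t-\max_jr_j/N\le2$.

Since $B\ge0$, (7) shows that whp $S_0\exp(\int_0^t\bar V)\ge p/2$ for all $t\le t_U$. At the time just found, (4) therefore gives $S_t\ge Kp/8$, and

$$1-\max_jw_j\le2/S_t\le\eta.$$

This time precedes $\tau'_K$, which proves the claim. Letting $U\to\infty$ and then $\eta\to0$ in (12), we get $\liminf\mathbb P(\mathsf L)\ge1-p^\rho$.

*Step 3: a large weight appears in case (ii).* Let $\theta$ be as in Lemma A.8. By part (c) of that lemma we may fix $\beta\in(0,1)$ with $\theta\le\beta$ for all $d$. Put $R_t=\sum_jw_j^\beta$, so that $R_t\ge1$ and whp $R_0\le e^{3d^{3/4}}$. By (10), the drift of $R$ is

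$$\beta\sum_jw_j^\beta\Big\{(1-w_j)D_j-\frac{1-\beta}2(1-w_j)^2|e_j|^2\Big\}.$$

Apply Lemma A.8 again, now with $\epsilon=(1-\beta)\eta^2v_0/16$. Whp the path stays in the corresponding ball until time $d^{-1/8}$.

Before $\tau_\eta$, the term in braces is at most $-2\epsilon d$ for $j\in\mathcal C_\gamma$. For the other indices it is at most $Cd$, and they contribute an exponentially small fraction of $R_t$. So $e^{ctd}R_t$, stopped at $\tau_\eta\wedge d^{-1/8}$ or on leaving the ball, is a non-negative supermartingale. Hence

$$\mathbb P(\tau_\eta>d^{-1/8})\le\exp\{3d^{3/4}-cd^{7/8}\}+o(1)\to0,$$

and (12) gives $\mathbb P(\mathsf L)\to1$.

*Step 4: conclusion.* Under $\mathbb P$ we have $\log\Lambda=\mathcal M+\frac12\langle\mathcal M\rangle$, where $\mathcal M=\int(\hat b-b)\cdot dW$. On $\mathsf L$, $\langle\mathcal M\rangle_1\ge cd$. Thus (11) with $x=1/4$ gives $\mathbb P(\mathsf L,\ \Lambda_1\le d)\to0$.

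In case (i), $\mathbb P(\Lambda_1\le2)=\mathbb E_{\mathbb Q}[\Lambda_1;\Lambda_1\le2]\to p^\rho$, so $\limsup\mathbb P(\mathsf L)\le1-p^\rho$. In case (ii), $\mathbb P(\Lambda_1>d)\to1$ while $\mathbb Q(\Lambda_1>d)\le1/d$, which proves the claim about total variation. ∎

**Remark 3.1.** The duration $t_0$ does not depend on $\alpha$ or $p$. Near the threshold, additional Gaussians make locking less likely, but do not make it short. For product targets, case (ii) includes every $N$ that is polynomial in $d$.

**Remark 3.2.** We do not treat the range $\sqrt d\ll H-\log N\ll d$, nor the logarithmic gap between the two parts of Theorem 3.1. For general targets, Theorem 3.1 determines the error of the path law and bounds that of $X_1$ from above. We prove equality for $X_1$ only for the targets of Section 4.

### 3.3 Comparison with Refreshed Gaussians

With refreshed Gaussians, the differences between $\hat b$ and $\bar b(x,t)=\mathbb E\,\hat b(x,t)$ are martingale increments. For fixed $d$ and $N$, the Euler scheme therefore converges as $\Delta\to0$ to the diffusion with the Lipschitz drift $\bar b$. Denote its law by $\bar P$.

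**Proposition 3.1.** *Assume (A1–3), and that either $m>0$ or $\pi$ is a product of copies of a fixed law. Then $\|\bar P-Q\|_{\rm TV}\to0$ for every critical $N$.*

*Proof.* By Girsanov's theorem it suffices to show that $\int_0^1|\bar b-b|^2\,dt\to0$ in $Q$-probability. Fix $\delta\in(0,1/2)$.

If $q_t\ge p/2$, then $S_t\ge p/4$ outside an event of conditional probability $e^{-cM}$. For a unit vector $e$ and $|X_t|\le C\sqrt d$, the Poincaré inequality then gives

$$|e\cdot(\bar b-b)|\le\frac4p\,\pi_{X_t,t}\big(|e\cdot(\nabla F-b)|\big)+o(1)\le C.$$

By Lemma A.6, the integral over $[0,\delta]$ is at most $C\delta$ with probability at least $1-C\delta-o(1)$.

Next, $\ell(\delta)=\mathbb E\log h(X_\delta,\delta)\ge c_\delta d$ for some $c_\delta>0$. If $m>0$ this is Lemma A.2(d). For a product, $\ell(\delta)/d$ is the relative entropy of one coordinate of $X_\delta$ with respect to $\mathcal N(0,\delta)$. It is positive, as one sees by taking characteristic functions in (14).

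Thus $\mathbb E(1-q_t)$ is exponentially small in $d$, uniformly for $t\ge\delta$. Lemma A.5(c) gives $\mathbb E|S_t(\hat b-b)|\le C/d$. With Lemma A.5(e) and (3), we get $\mathbb E|\bar b-b|^2\le\mathbb E|\hat b-b|^2\le C/\sqrt d$ on $[\delta,1)$. Let $d\to\infty$ and then $\delta\to0$. ∎

## 4 Gaussian Targets

At time one all the weights are equal, so a locked path is eventually released. We show that for Gaussian targets it does not recover. Write $\operatorname{av}(x)=d^{-1}\sum_kx_k$.

**Theorem 4.1.** *Let $\pi=\mathcal N(m\mathbf 1,\sigma^2I_d)$ with $m>0$ and $\sigma\ne1$, so that $\rho=(\sigma-\sigma^{-1})^2/m^2$. There is $c_1>0$ such that the set*

$$E=\{x:\operatorname{sgn}(\sigma-1)(\operatorname{av}(x)-m)\ge c_1\}$$

*satisfies, for $N$ critical with parameter $p$,*

$$\mathbb P(X_1\in E)\to1-p^\rho,\qquad\|\mathrm{Law}_{\mathbb P}(X_1)-\pi\|_{\rm TV}\to1-p^\rho.$$

*Proof.* Since $\pi(E)\to0$, Theorems 3.1 and 3.2 reduce both claims to $\mathbb P(\mathsf L,\ X_1\notin E)\to0$.

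Fix $i$, and let $\mathbb Q_i$ be the law of $(Z,X)$ when $X$ has drift

$$b^i=\lambda g_i+(1-\lambda)b,\qquad\lambda=\begin{cases}1,&t\le t_0,\\ r_i/(r_i+N-1),&t>t_0.\end{cases}\tag{13}$$

Under $\mathbb Q_i$ the path is independent of $(Z^j)_{j\ne i}$. Take $c_1$ from Lemma A.9, and condition on a value of $Z^i$ that is typical in the sense of that lemma. Outside an event of probability $e^{-cd}$, we then have $X_1\in E$, and $\pi_{X_t,t}(\log r_{X_t,t})\le H-c_1d$ for all $t\ge t_0$.

At such points Lemma A.1 gives

$$\pi_{X_t,t}\big(r_{X_t,t}>(N-1)e^{-c_1d/2}\big)\le e^{-cd}.$$

By Lemma A.5(c), the averages of $r_j$ and $r_jg_j$ over $j\ne i$ are exponentially close in $L^1$ to $1$ and $b$. Replacing these averages by $1$ and $b$ turns $\hat b$ into $b^i$. Using (3), we conclude that $\mathbb E_{\mathbb Q_i}|\hat b-b^i|^2\le e^{-cd}$ for $t>t_0$.

Let $\mathcal E_t=\int_0^t|\hat b-b^i|^2$ and $\tau=1\wedge\inf\{t\ge t_0:\mathcal E_t-\mathcal E_{t_0}\ge1\}$. The event

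$$\mathsf A=\{\tau<1\}\cup\{\tau=1,\ X_1\notin E\}$$

belongs to $\mathcal F_\tau$, contains $\{X_1\notin E\}$, and satisfies $\mathbb Q_i(\mathsf A)\le e^{-cd}$.

On $\mathsf L_i$ and the event (3) we have $\mathcal E_\tau\le Cd^{7/8}$. The square of the density $d\mathbb P/d\mathbb Q_i$ on $\mathcal F_\tau$, multiplied by $e^{-\mathcal E_\tau}$, has $\mathbb Q_i$-expectation at most one. The Cauchy–Schwarz inequality therefore gives

$$\mathbb P\big(\mathsf A,\ \mathcal E_\tau\le Cd^{7/8}\mid Z^i\big)\le e^{Cd^{7/8}}\,\mathbb Q_i(\mathsf A\mid Z^i)^{1/2}\le e^{-c_2d}$$

for some $c_2>0$.

Finally take $\gamma<c_2$ small. By (15) and Lemma A.1, whp $Z^i$ is typical for every $i\in\mathcal C_\gamma$. By Lemma A.8(a) at time $2d^{-1/8}$, whp any locked index belongs to $\mathcal C_\gamma$. Membership of $i$ in $\mathcal C_\gamma$ depends only on $Z^i$, and $\mathbb E|\mathcal C_\gamma|\le e^{\gamma d}$. Summing over $i$,

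$$\mathbb P(\mathsf L,\ X_1\notin E)\le e^{(\gamma-c_2)d}+o(1)\to0.\qquad∎$$

The table gives the limiting total variation errors of the output at $N=\lceil e^H\rceil$, where $p=1/2$. Its first row is the $d$-fold product of the first example in [14].

| Target | $\rho$ | Resampling | Frozen SFS | Refreshed SFS |
|---|---|---|---|---|
| $\mathcal N(\mathbf 1,2I_d)$ | $1/2$ | $0.5$ | $0.293$ | $0$ |
| $\mathcal N(\frac14\mathbf 1,2I_d)$ | $8$ | $0.5$ | $0.996$ | $0$ |

**Remark 4.1.** The unbiased estimator of [14] uses $2^k$ frozen Gaussians with probability proportional to $2^{-k}(k+1)\log_2^2(k+2)$. Let $\varphi$ be a smooth $[0,1]$-valued function of $\operatorname{av}(x)$, equal to zero near $\operatorname{av}(x)=m$ and to one on $E$. By telescoping and Theorem 4.1, the levels with $2^k\le e^H$ contribute an expectation that exceeds $\pi(\varphi)$ by $1-2^{-\rho}+o(1)$. For the estimator to be unbiased, the remaining levels must cancel this excess. Their total probability is at most $Ce^{-H}d\log^2d$. By the Cauchy–Schwarz inequality, the variance is then at least $e^H/d^2$ for large $d$.

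## Appendix A Technical Results

Assumptions (A1–3) are in force and $d$ is large. Under $\mathbb Q$ the path is a mixture of Brownian bridges. For each $t\in(0,1)$ we may therefore write

$$X_t=tX_1+s\sqrt t\,G,\qquad\zeta_t=sX_1-\sqrt t\,G,\tag{14}$$

with $G\sim\phi$ independent of $X_1\sim\pi$.

**Lemma A.1.** *Let $\mu$ satisfy a logarithmic Sobolev inequality with constant $C$, and let $\mu(|z|^2)\le Cd$. If $|\nabla\psi(z)|\le C(\sqrt d+|z|)$, then*

$$\operatorname{Var}_\mu\psi\le Cd,\qquad\mu(|\psi-\mu(\psi)|\ge y)\le Ce^{-c\min(y^2/d,\,y)}.$$

*Proof.* The moment inequality of [1] states that, for such $\mu$ and $k\ge2$,

$$\|\psi-\mu(\psi)\|_{L^k}\le C\sqrt k\,\|\nabla\psi\|_{L^k}.$$

Applied first to $|z|$ and then to $\psi$, it gives the bound $C(\sqrt{kd}+k)$. Use Markov's inequality and optimize over $k$. ∎

**Lemma A.2.** *Let $b_0=\pi(\nabla F)=\int z\,\pi(dz)$. The following hold under $\mathbb Q$.*

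*(a) For $\psi\in L^2(\pi)$ and $t\le1/2$, $\operatorname{Var}\big(\mathbb E[\psi(X_1)\mid\mathcal F_t]\big)\le Ct\operatorname{Var}_\pi\psi$.*

*(b) $|b(x,t)-b_0|\le C(|x|+\sqrt{td})$.*

*(c) $\pi(V^2)\le Cd$ and $\mathbb E|V_{X_t,t}(\zeta_t)-V(X_1)|^2\le Ctd/s^2$.*

*(d) The function $\ell(t)=\mathbb E\log h(X_t,t)$ is non-decreasing and at least $t|b_0|^2/2$. If $0\le y\le\log(N/M)-H+\ell(t)$, then $\mathbb E(1-q_t)\le Ce^{-cy^2/d}$.*

*Proof.* (a) The gradient of $x\mapsto\mathbb E[\psi(X_1)\mid X_t=x]$ is $s^{-1}\operatorname{Cov}_{\pi_{x,t}}(\psi(x+sz),z)$. By (A2), its squared norm is at most $C\operatorname{Var}(\psi(X_1)\mid X_t=x)$. By (14), the law of $X_t$ has Poincaré constant at most $Ct$. The claim follows.

(b) We have $\nabla b=\pi_{x,t}(\nabla^2F)+\operatorname{Cov}_{\pi_{x,t}}(\nabla F)$, which is bounded in operator norm by (A1–2). Also $\mathbb Eb(X_t,t)=b_0$ and $\mathbb E|X_t|\le C\sqrt{td}$.

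(c) The first bound follows from Lemma A.1 and $\pi(V)=0$. By (14), the difference in the second equals $\frac{\sqrt t}{2s}\,G\cdot\nabla F(X_1)$.

(d) Itô's formula gives $\ell(t)=\frac12\int_0^t\mathbb E|b|^2$, and Jensen's inequality gives the lower bound. The variable $\log r_{X_t,t}(\zeta_t)=F(X_1)-\log h(X_t,t)$ has mean $H-\ell(t)$. By (b), Lemma A.1 applies to it as a function of $(X_1,G)$. Finally, $y\le Cd$. ∎

Call $(x,t)$ *regular* if

$$t\le\tfrac12,\qquad|x|^2+\pi_{x,t}(|z|^2)\le C_1d,\qquad\pi_{x,t}(|\nabla F|^2)\ge v_0d/2,$$

where $C_1$ is a sufficiently large constant. The point $(0,0)$ is regular.

**Lemma A.3.** *At a regular point, for all $y\in\mathbb R$ and $L>0$,*

$$\pi_{x,t}(y<F\le y+L)\le C\big(L/\sqrt d+1/d\big).$$

*Proof.* In (5), take $\psi$ with $0\le\psi\le L$ and $\psi'=-1_{(y,y+L]}$. Lemma A.1 gives $\pi_{x,t}(V_{x,t}^2)\le Cd$, so

$$\pi_{x,t}\big(|\nabla F|^21_{y<F\le y+L}\big)\le CL\sqrt d.$$

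By Lemma A.1 and Chebyshev's inequality, $\pi_{x,t}(|\nabla F|^2<v_0d/4)\le C/d$. ∎

**Lemma A.4.** *Let $N$ be critical with parameter $p$. Then $\log N=H+O(\sqrt d)$. Every subsequence has a further subsequence along which (6) holds, where $A$ is a continuously differentiable distribution function with $A(0)=p$ and $A'(0)>0$.*

*Proof.* We have $\operatorname{Var}_\pi\xi\le C$ and $\pi(\xi\le0)\to p\in(0,1)$. So $\pi(\xi)$ is bounded and the laws of $\xi$ are tight.

Let $A_d$ and $B_d$ be the two left sides in (6). For $y<y'$, Lemma A.3 and the Cauchy–Schwarz inequality give $|B_d|\le C$ and

$$A_d(y')-A_d(y)\le C(y'-y+1/d),\qquad|B_d(y')-B_d(y)|^2\le C\big(A_d(y')-A_d(y)\big).$$

Hence a subsequence converges locally uniformly to continuous limits $A$ and $B$. By (5),

$$\int_y^{y'}B_d=\frac1{2d}\,\pi\big(|\nabla F|^21_{y<\xi\le y'}\big).$$

By Lemma A.1, $|\nabla F|^2/d\to v+m^2$ in $L^2(\pi)$. Thus $B=\frac12(v+m^2)A'$.

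Suppose that $A'(0)=0$. Then $A'(y)^2\le C(A(y)-A(0))$ for $y>0$. Integrating gives $A(y)-A(0)\le Cy^2$, and so $A'(y)\le Cy$.

Let $\psi(y)=\log(y/\epsilon^2)/\log(1/\epsilon)$ on $[\epsilon^2,\epsilon]$, extended by $0$ on the left and $1$ on the right. As $d\to\infty$, the Poincaré inequality for $\psi(\xi)$ gives

$$\operatorname{Var}_A\psi\le C\int\psi'^2A'\le\frac C{\log(1/\epsilon)}.$$

The left side tends to $p(1-p)>0$ as $\epsilon\to0$, which is a contradiction. ∎

**Lemma A.5.** *Let $\mu=r\phi$ be a probability measure and let $K\ge1$. Put $q=\mu(r\le N/K)$ and $\mu_N(\psi)=\frac1N\sum_jr(Z^j)\psi(Z^j)$. With $\|\psi\|$ the $L^2(\mu)$ norm:*

*(a) $\mathbb E|(\mu_N-\mu)(\psi1_{r\le N/K})|\le\|\psi\|K^{-1/2}$.*

*(b) $\mathbb E|\mu_N(\psi1_D)|\le\|\psi\|\,\mu(D)^{1/2}$ for measurable $D$.*

*(c) $\mathbb E|\mu_N(\psi)-\mu(\psi)|\le\|\psi\|\big(K^{-1/2}+2\sqrt{1-q}\big)$.*

*(d) $\Pr(\max_jr(Z^j)>NK)\le1/K$.*

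*(e) $\Pr\big(\mu_N(1_{r\le N/K})\le q/2\big)\le e^{-Kq/8}$ and $\Pr\big(\mu_N(1_{r\le N/K})\ge2\big)\le e^{-K/3}$.*

*Proof.* The variance in (a) is at most $N^{-1}\mu(r|\psi|^21_{r\le N/K})$. Part (b) is the Cauchy–Schwarz inequality, and (c) follows from (a) and (b). Part (d) is Markov's inequality for $\sum_jr(Z^j)$. Part (e) consists of the Chernoff bounds for the $[0,1]$-valued variables $Kr(Z^j)1_{r\le N/K}/N$, whose sum has mean $Kq$. ∎

**Lemma A.6.** *Let $N$ be critical with parameter $p$. Then, uniformly in $\delta\le1/2$,*

$$\mathbb Q\Big(\inf_{t\le\delta}q_t<p/2\Big)\le C\delta+o(1).$$

*Proof.* The process $1/h(X_t,t)$ is a positive $\mathbb Q$-martingale started at one. So $\inf_th(X_t,t)\ge1/d$ with probability at least $1-1/d$. On this event,

$$q_t\ge\mathbb Q\big(f(X_1)\le N/(Md)\mid\mathcal F_t\big).$$

The right side is a martingale, which starts at $p+o(1)$ by Lemma A.3. Apply Doob's inequality and Lemma A.2(a). ∎

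**Lemma A.7.** *Under $\mathbb Q$, for fixed $U$, the set $\{t\le U/\sqrt d:S_t-\max_jr_j/N>2\}$ has Lebesgue measure $O_P(d^{-5/4})$.*

*Proof.* Both $|X_1|^2$ and $|\nabla F(X_1)|^2$ have variance $O(d)$. By Doob's inequality and (3), whp $(X_t,t)$ is regular for all $t\le1/2$.

Fix a regular point and let $K=d^{1/8}$. Splitting the range of $\log r$ into unit intervals and using Lemma A.3,

$$N\phi(r>N/K)=\pi_{x,t}\Big(\frac Nr1_{r>N/K}\Big)\le\frac{CK}{\sqrt d}\sum_{k\ge0}e^{-k}\le Cd^{-3/8}.$$

Thus two of the $r_j$ exceed $N/K$ with probability at most $Cd^{-3/4}$. Otherwise $S_t-\max_jr_j/N$ is at most the truncated sum in Lemma A.5(e), which exceeds $2$ with probability at most $e^{-K/3}$. Integrate over $t\le U/\sqrt d$. ∎

For the next lemma, let $f_\theta=d\pi^\theta/d\phi$ and $H_\theta=\pi^\theta(\log f_\theta)$. Then

$$H_\theta=\int_0^\theta u\operatorname{Var}_{\pi^u}(F)\,du,$$

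which increases continuously from $0$ to $H$ with derivative at most $Cd$. In case (i) of Theorem 3.2 take $\theta=1$. In case (ii) choose $\theta$ so that $H_\theta=(\log N-d^{3/4})_+$. Define

$$\mathcal C_\gamma=\{j:f_\theta(Z^j)\ge Ne^{-\gamma d}\}.$$

Since $1_{j\in\mathcal C_\gamma}\le e^{\gamma d}f_\theta(Z^j)/N$, for measurable sets $D$ and $D'$ we have

$$\begin{aligned}\mathbb E\,\#\{j\in\mathcal C_\gamma:Z^j\in D\}&\le e^{\gamma d}\,\pi^\theta(D),\\ \mathbb E\,\#\{i\ne j\in\mathcal C_\gamma:(Z^i,Z^j)\in D'\}&\le e^{2\gamma d}\,(\pi^\theta\otimes\pi^\theta)(D').\end{aligned}\tag{15}$$

**Lemma A.8.** *Consider either case of Theorem 3.2. Let $\epsilon\in(0,v_0/32]$ and let $\gamma>0$ be sufficiently small in terms of $\epsilon$ and $C_0$. There is $\delta=\delta(\epsilon,\gamma,C_0)\in(0,1/2)$ such that whp, simultaneously for all $|x|\le\delta\sqrt d$ and $t\le\delta$:*

*(a) For all $i$ and all $\beta\in[\theta,1]$, $\ \sum_{j\notin\mathcal C_\gamma}w_j^\beta\le e^{-\delta d}\sum_{j\in\mathcal C_\gamma\setminus\{i\}}w_j^\beta$.*

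*(b) For $i\in\mathcal C_\gamma$, $\ |e_i|^2\ge v_0d/2$, $\ |D_i|\le2\epsilon d$ and $|g_i-b|^2\ge v_0d/2$.*

*Moreover:*

*(c) In case (ii), $\theta\le1-c\alpha$, and whp $\sum_jw_j(0,0)^\theta\le e^{3d^{3/4}}$.*

*Proof.* First, whp

$$\min_i\sum_{j\ne i}f_\theta(Z^j)\ge N/d.\tag{16}$$

This is clear if $\theta=0$. Otherwise $\pi^\theta(f_\theta\le N/M)$ tends to $p$ in case (i) and to $1$ in case (ii). Then (16) follows from Lemma A.5(e), because removing one index lowers the truncated sum by at most $N/M$.

Next, suppose that $\max_j|Z^j|\le C\sqrt d$. Passing from $(0,0)$ to $(x,t)$ moves each point $x+sZ^j$ by at most $C\delta\sqrt d$. By (A1), it changes $F(x+sZ^j)$ and $V_j$ by at most $C\delta d$, and $g_j$ by at most $C\delta\sqrt d$. By Lemma A.2(b), it changes $b$ by at most $C\sqrt{\delta d}$.

(a) As $|\log N-H_\theta|\le d^{3/4}$, Lemma A.1 gives

$$\mathbb E\sum_{j\notin\mathcal C_\gamma}f_\theta(Z^j)=N\pi^\theta(\log f_\theta<\log N-\gamma d)\le CNe^{-c\gamma^2d}.$$

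Together with (16), this gives the inequality at $(0,0)$ for $\beta=\theta$, with a factor $e^{-c\gamma^2d}$. It persists for $\beta\ge\theta$, because $f(Z^j)$ is smaller outside $\mathcal C_\gamma$ than inside. Moving to $(x,t)$ costs a factor $e^{C\delta d}$, so it suffices to take $\delta$ small.

(b) Let $\bar g=\pi^\theta(\nabla F)$ and $v_\theta=\operatorname{Var}_{\pi^\theta}(\nabla F)/d\ge v_0$. Apply Lemma A.1 and (15) to the functions

$$V,\qquad|\nabla F-\bar g|^2,\qquad|\nabla F-b_0|^2,\qquad(\nabla F(z)-\bar g)\cdot(\nabla F(z')-\bar g).$$

For small $\gamma$, whp each is within $\epsilon d/4$ of its mean at all points, or pairs of distinct points, indexed by $\mathcal C_\gamma$. For small $\delta$ we deduce, at $(x,t)$ and for $i,j\in\mathcal C_\gamma$,

$$|V_i-V_j|\le\epsilon d,\qquad\big|(g_i-\bar g)\cdot(g_j-\bar g)-v_\theta d\,1_{i=j}\big|\le\epsilon d,\qquad|g_i-b|^2\ge(v_0-\epsilon)d.$$

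Average over $j\ne i$ with weights $w_j/(1-w_i)$. By (a), the indices outside $\mathcal C_\gamma$ contribute $o(1)$. This gives $|D_i|\le2\epsilon d$ and $|e_i|^2\ge(v_0-3\epsilon)d-o(1)$.

(c) We have $\alpha d\le H-H_\theta\le C(1-\theta)d$. If $\theta=0$, the sum equals $N\le e^{d^{3/4}}$. Otherwise it is at most $\sum_jf_\theta(Z^j)/\max_jf_\theta(Z^j)$, whose numerator is whp at most $Nd$. By Lemma A.1, the terms $f_\theta(Z^j)$ below $Ne^{-2d^{3/4}}$ have expected sum at most $CNe^{-c\sqrt d}$. So (16) forces the maximum to be at least $Ne^{-2d^{3/4}}$ whp. ∎

**Lemma A.9.** *In the setting of Theorem 4.1 there are $\epsilon,c_1,c>0$ with the following property. Call $Z^i$ typical if $\operatorname{av}(Z^i)$ and $|Z^i|^2/d$ are within $\epsilon$ of $m$ and $m^2+\sigma^2$. Given a typical $Z^i$, with $\mathbb Q_i$-probability at least $1-e^{-cd}$,*

$$X_1\in E\qquad\text{and}\qquad\pi_{X_t,t}(\log r_{X_t,t})\le H-c_1d\quad\text{for all }t\in[t_0,1].$$

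*Proof.* Put $a=\sigma^{-2}-1>-1$, $\nu(t)=(1+as^2)^{-1}$ and $\omega(t)=a^2s^2\nu$. Then

$$b(x,t)=\nu\,\big((1+a)m\mathbf 1-ax\big),\qquad\pi_{x,t}=\mathcal N\big(s\,b(x,t),\,\nu I_d\big).$$

Under (13), the process $b_t=b(X_t,t)$ starts at $m\mathbf 1$ and satisfies

$$db_t=\lambda a^2s\nu\,(Z^i-sb_t)\,dt-a\nu\,dW_t.$$

By Itô's formula, the triple $(\operatorname{av}(b_t),\,b_t\cdot Z^i/d,\,|b_t|^2/d)$ solves an affine system with bounded coefficients. Its martingale terms have quadratic variation $O(1/d)$ on the event (3).

Let $(x_1,x_2,x_3)$ solve this system with the same realized path $\lambda(\cdot)\in[0,1]$, without martingale terms, and with $\operatorname{av}(Z^i)$ and $|Z^i|^2/d$ replaced by $m$ and $m^2+\sigma^2$. By (11) and Grönwall's inequality, the two triples stay within $C\epsilon$ outside an event of probability $e^{-cd}$, where $c$ depends on $\epsilon$. It is therefore enough to prove both conclusions for $(x_1,x_2,x_3)$, with a margin independent of $\lambda$.

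Set $k=sx_1/m$, $\chi=s(x_2-mx_1)$ and $\Gamma=s^2(x_3-x_1^2)$. These start at $1$, $0$ and $0$, and on $[0,1)$ they solve

$$\dot k=\lambda\omega(1-k)-\frac k{2s^2},\qquad\dot\chi=\lambda\omega(\sigma^2-\chi)-\frac\chi{2s^2},\qquad\dot\Gamma=2\lambda\omega(\chi-\Gamma)-\frac\Gamma{s^2}+\omega\nu.$$

Let $n(t)=\int_0^t\nu$ and $J(t)=\int_0^t\omega\nu$. Since $\dot\nu=a\nu^2$,

$$J=\sigma^2-\nu-\log(\sigma^2/\nu)=\sigma^2-\nu+an.$$

The formula for the relative entropy of Gaussian measures gives

$$\frac2d\big\{H-\pi_{X_t,t}(\log r_{X_t,t})\big\}=J-\Gamma+m^2(1-k^2)+O(\epsilon).\tag{17}$$

We show that $\Gamma\le J$. As $\omega$ is non-increasing, $\omega n\le J$. The function $\tilde\chi=J+n/2$ is a supersolution of the equation for $\chi$, because $a>-1$ gives

$$\lambda\omega(\sigma^2-\tilde\chi)-\frac{\tilde\chi}{2s^2}\le\omega\Big(\nu+\frac n2\Big)-\frac J2\le\omega\nu\le\dot{\tilde\chi}.$$

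Hence $\chi\le J+n/2$. In turn $J$ is a supersolution of the equation for $\Gamma$, since

$$2\lambda\omega(\chi-J)-\frac J{s^2}+\omega\nu\le\omega n-J+\omega\nu\le\dot J.$$

So $\Gamma\le J$.

Next, $0\le k\le1$ and

$$\frac d{dt}(1-k)\ge\tfrac12-\big(\omega(0)+\tfrac12\big)(1-k).$$

Thus $1-k(t)\ge ct$, and (17) gives the entropy bound for small $\epsilon$.

Finally, $\dot x_1=\lambda a^2s\nu\,m(1-k)\ge0$ and $\lambda=1$ on $[0,t_0]$, so $x_1(1)\ge m+c$. Since $\operatorname{av}(X_1)-m=-(\operatorname{av}(b_1)-m)/a$, and $-a$ has the sign of $\sigma-1$, we obtain $X_1\in E$ for small $\epsilon$ and $c_1$. ∎
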